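# Break-even values for Bernoulli bandits with covariates: a short proof

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62L05; Secondary 62L15.

*Keywords and phrases:* Sequential allocation, covariate bandit, logistic model, break-even value.

## SUMMARY

One of two Bernoulli arms is chosen for each of $n$ subjects, with the aim of maximizing the expected number of successes. Both success probabilities are logistic in a covariate, and one arm has an unknown intercept. Clayton (1987) proved that this arm is optimal when the covariate is below a break-even value, and that the value for $n$ subjects is at least the exact break-even value for one subject. We derive this result, for every prior and covariate distribution, from one comparison of strategies and one algebraic identity. No induction or posterior calculation is needed. A separate example shows that the two-sided version conjectured by Clayton is false.

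## 1. Introduction

In a bandit problem, each choice of an arm produces a reward and may also produce information. When the arms are treatments in a clinical trial, both can depend on the condition of the subject. It is then natural to ask which subjects should receive the less well known treatment.

We use the model of Clayton (1987). Subject $i$ has a covariate $S_i$ and potential Bernoulli responses $X_i$ on arm 1 and $Y_i$ on arm 2. At covariate value $s$ the respective success probabilities are

$$\rho(s)=\frac{e^{\alpha+s}}{1+e^{\alpha+s}},\qquad \lambda(s)=\frac{e^{c+s}}{1+e^{c+s}}.$$

The constant $c$ is known, while $\alpha$ has an arbitrary prior $R$ on the real line. Expectation under $R$ is written $E$. Given $\alpha$, the triples $(S_i,X_i,Y_i)$ are i.i.d., and $S_i$ has a known distribution $G$ that does not depend on $\alpha$.

A *strategy* chooses an arm for each subject from that subject's covariate and the earlier observations. Only the response on the chosen arm is seen. The *worth* of a strategy is its expected number of successes.

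Fix $R$, $c$ and $G$. Let $W_n$ be the supremum of the worth for $n$ subjects before any covariate is seen, with $W_0=0$. Let $W_n^j(s)$ be the supremum when the first covariate is $s$ and the first pull is on arm $j$. A response on arm 2 is independent of $\alpha$ and of the later subjects, so

$$W_n^2(s)=\lambda(s)+W_{n-1}. \tag{1.1}$$

Put $\Delta_n(s)=W_n^1(s)-W_n^2(s)$ for all real $s$. Arm 1 is optimal when $\Delta_n(s)\ge0$, and arm 2 when $\Delta_n(s)\le0$. In particular,

$$\Delta_1(s)=E\rho(s)-\lambda(s). \tag{1.2}$$

Without covariates, this is the bandit of Bradt, Johnson and Karlin (1956); see also Berry and Fristedt (1985). Woodroofe (1979) introduced covariates, and his asymptotic analysis was extended by Sarkar (1991) and given a minimax counterpart by Goldenshluger and Zeevi (2009). Clayton's result holds exactly at every finite horizon. It has three parts, cited by their numbers in his 1987 report. (We have not consulted the later article, Clayton, 1989.)

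- $\Delta_n\ge\Delta_1$ for all $n$ (his Theorem 3.3).
- For nondegenerate $R$, $\Delta_1$ has at most one root. For every $R$, when $n=1$, arm 1 is optimal below some value $\Sigma_1$ and arm 2 above it (his Theorem 3.1 and Corollary 3.1).
- For every $n$, arm 1 is optimal below a value $\hat\Sigma_n\ge\Sigma_1$ (his Corollary 3.2).

Clayton proves the first part by induction, with a case for each arm and an expansion over two-step posteriors. We use instead the old principle that free information cannot hurt, because it can be ignored (Blackwell, 1953; Good, 1967). This principle is familiar for bandits, often as convexity of the worth in the prior (see, for example, Yu, 2011, Section 6), and we claim no novelty for it.

For the second part, Clayton divides $\Delta_1$ by $\lambda$. The resulting integrand can increase or decrease in $s$, according to the value of $\alpha$. He therefore passes to the posterior after a success, applies a covariance inequality, and returns to the prior by a further identity. Two other routes can be assembled from known results. One applies Jensen's inequality to the concave map taking $\rho(s)$ to $\rho(t)$ for $s<t$, as in Pratt's (1964) comparison of certainty equivalents. The other differentiates the logit of $E\rho(s)$ and identifies a variance term, as in the attenuation formula of Neuhaus, Kalbfleisch and Hauck (1991).

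All three routes need an inequality about averaging over $R$. Our simplification is to divide by $\lambda(1-\lambda)$. The integrand is then monotone in the same direction for every $\alpha$, and no such inequality is needed.

Sections 2 and 3 contain the whole proof. Section 4, which the proof does not use, shows that its conclusion cannot be made two-sided.

## 2. A property of optimal strategies

We first show that the advantage of arm 1 is at least its immediate advantage.

**Theorem 2.1:** For all $n\ge1$ and all $s$, $\Delta_n(s)\ge\Delta_1(s)$.

**Proof:** Pull arm 1, ignore the response, and treat the other subjects by any strategy for a trial of length $n-1$. These subjects and $\alpha$ have the same joint distribution as in a fresh trial, so that strategy keeps its worth. Taking the supremum gives

$$W_n^1(s)\ge E\rho(s)+W_{n-1}.$$

Subtract (1.1) and use (1.2). ////

## 3. The function $\Delta_1$

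It remains to determine the sign of $\Delta_1$. If $R$ is degenerate at $c$, then $\Delta_1$ vanishes identically. The next theorem covers every other prior.

**Theorem 3.1:** If $R$ is not degenerate at $c$, then

$$D(s)=\frac{\Delta_1(s)}{\lambda(s)(1-\lambda(s))}$$

is strictly decreasing. In particular, $\Delta_1$ has at most one root.

**Proof:** Let $u=e^{\alpha-c}-1$, so that $u>-1$. The odds of success on arm 1 are $1+u$ times those on arm 2. Thus $\rho=(1+u)\lambda/(1+u\lambda)$, and

$$\frac{\rho-\lambda}{\lambda(1-\lambda)}=\frac{u}{1+u\lambda}. \tag{3.1}$$

The right side has derivative $-u^2/(1+u\lambda)^2$ in $\lambda$, and $\lambda$ is strictly increasing in $s$. So (3.1) is strictly decreasing in $s$ when $\alpha\ne c$, and is zero when $\alpha=c$. For each $s$ the left side is bounded in $\alpha$, and its expectation is $D(s)$. ////

Define

$$\hat\Sigma_n=\inf\{s:\Delta_n(s)<0\}\in[-\infty,\infty],\qquad \Sigma_1=\hat\Sigma_1,$$

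where $\inf\emptyset=+\infty$. Clayton's break-even theorem now follows.

**Corollary 3.1:** Let $R$, $c$ and $G$ be arbitrary.

(i) When $n=1$, arm 1 is optimal if $s<\Sigma_1$, arm 2 is optimal if $s>\Sigma_1$, and both are optimal if $s=\Sigma_1$.

(ii) For every $n$, arm 1 is optimal if $s<\hat\Sigma_n$, and $\hat\Sigma_n\ge\Sigma_1$.

**Proof:** Part (i) is trivial if $R$ is degenerate at $c$. Otherwise $\Delta_1$ has the sign of $D$, which is strictly decreasing, and is continuous by bounded convergence. This gives (i). In (ii), the first assertion holds by definition. The second holds because, by Theorem 2.1, $\Delta_n(s)<0$ implies $\Delta_1(s)<0$. ////

**Remark:** Unless $R$ is degenerate at $c$, we have $\Delta_n(s)\ge\Delta_1(s)>0$ for $s<\Sigma_1$, so arm 1 is uniquely optimal there at every horizon. Also, by (1.2), $\Delta_1$ is strictly decreasing in $c$ and nondecreasing as $R$ increases stochastically. Hence $\Sigma_1$ is nonincreasing in $c$ and nondecreasing in $R$, which gives Clayton's Theorem 3.2 as well.

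## 4. Further comments

Clayton conjectured that arm 2 is optimal whenever $s>\hat\Sigma_n$. He also conjectured that, for fixed $s$, there is a break-even value of $c$, with arm 1 optimal below it and arm 2 optimal above it. The following example refutes both conjectures; we know of no earlier counterexample. The idea is that one failure at a very large covariate can expose a very poor arm more cheaply than many failures at an ordinary covariate.

**Example 4.1:** Let $m=2^{16}$, $n=m+1$ and $c=-\log 9$. For large $M$, take

$$P(\alpha=0)=\tfrac1{13},\qquad P(\alpha=-M)=P(\alpha=-3M)=\tfrac6{13},$$

$$P(S=0)=1-\tfrac2M,\qquad P(S=\log3)=P(S=2M)=\tfrac1M.$$

As $M\to\infty$, the success probabilities have these limits:

| | $s=0$ | $s=\log3$ | $s=2M$ |
|---|---|---|---|
| arm 1, $\alpha=0$ | 1/2 | 3/4 | 1 |
| arm 1, $\alpha=-M$ | 0 | 0 | 1 |
| arm 1, $\alpha=-3M$ | 0 | 0 | 0 |
| arm 2 | 1/10 | 1/4 | 1 |

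At each of the three covariate values, $W_n^j$ is the maximum of finitely many polynomials in the success and covariate probabilities, one for each strategy. It therefore converges to its value in the limiting problem given by the table, in which the last $m$ subjects all have covariate 0. We work in that problem, keeping the row and column labels. Strict inequalities there persist for all large $M$. Responses on arm 2 act only as independent randomization, so we may assume that strategies ignore them.

Define the *loss* as 13 times the expected shortfall on the last $m$ subjects, relative to a player who knows $\alpha$. The shortfall is $1/10$ for each pull of arm 1 when $\alpha\neq0$, and $2/5$ for each pull of arm 2 when $\alpha=0$. Then $13\Delta_n$ equals $13\Delta_1$, plus the least loss after starting on arm 2, minus the least loss after starting on arm 1.

*Starting on arm 2.* Let $k$ be the number of the last $m$ pulls that a strategy makes on arm 1 if that arm always fails. When $\alpha\ne0$, it makes exactly these $k$ pulls. When $\alpha=0$, they all fail with probability $2^{-k}$, and arm 2 is then used $m-k$ times. The loss is therefore at least

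$$L(k)=\tfrac65k+\tfrac25\,2^{-k}(m-k).$$

Equality is attained by making the $k$ pulls first, and then using arm 1 if and only if one of them succeeded. Let $k^*$ minimize $L$ on $\{0,\dots,m\}$. Since $L(k)>25$ for $k\le10$, while $L(16)<20$, we have $k^*\ge11$.

*Starting on arm 1 at $s=\log3$.* Here $13\Delta_1=-5/2$. When $\alpha=0$ the first pull fails with probability $1/4$. With $k$ defined as before, the loss is at least

$$\tfrac65k+\tfrac25\,2^{-k-2}(m-k)\ \ge\ L(\min\{k+2,m\})-\tfrac{12}5\ \ge\ L(k^*)-\tfrac{12}5.$$

Hence $13\Delta_n(\log3)\le-\frac52+\frac{12}5<0$.

*Starting on arm 1 at $s=2M$.* Here $13\Delta_1=-6$, and the first pull fails exactly when $\alpha=-3M$. After a failure, use arm 2 throughout. After a success, use the strategy attaining $L(k^*)$. The loss is $L(k^*)-\frac35k^*$, so

$$13\Delta_n(2M)\ge-6+\tfrac35k^*>0.$$

For large $M$, then, arm 2 is uniquely optimal at $\log3$, while arm 1 is uniquely optimal at the larger value $2M$. Both values lie in the support of $G$. This refutes the first conjecture.

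Now lower $c$ so that $\lambda(0)=1/(4m)$, leaving $R$ and $G$ unchanged. In the new limiting problem we still have $13\Delta_1(2M)=-6$. Starting on arm 2 and then always using arm 1 has loss $12m\lambda(0)=3$. No loss is negative, so $13\Delta_n(2M)\le-3$. For large $M$, making arm 2 worse has thus changed the uniquely optimal arm at $s=2M$ from arm 1 to arm 2. This refutes the second conjecture. ////

We have not tried to find the smallest horizon at which either conjecture fails.
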